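# Beam Search Without the Dual Variables: Width–Loss Trade-offs on Random Cardinality-Constrained Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

When an integer linear program has no duality gap, its optimal dual variables can make greedy search exact. Pan and Srikumar (2018) speed up structured prediction by replacing these variables with a learned heuristic and searching with a beam. We determine how much the beam can compensate on a family of zero-gap programs. There are $m$ interleaved groups of $N$ binary variables with independent uniform costs, and half of each group must be labeled 1. We allow every *causal* heuristic, meaning one that does not read the costs of variables the search has not reached.

For large $N$ and width $b\le N^{m/5}$, the optimal expected excess cost is $\Theta(m\,b^{-2/m}\ln N)$. For $m=1$, causal heuristics that are convex in the label count do far worse; these include all causal estimates of the dual variable. Width $\exp(N^{o(1)})$ does not improve their leading constant over greedy search, and the width they need to reproduce the solver with probability $1/2$ is $\exp(\Theta(\sqrt N))$.

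## 1. Introduction

Structured predictors often call an integer linear program (ILP) solver to enforce constraints on their outputs. Pan and Srikumar (2018) proposed to imitate the solver by a beam search that ranks a partial assignment $v$ by its path cost $g(v)$ plus a learned heuristic $h(v)$. Their justification is Lagrangian duality: with zero duality gap, the optimal dual variables define a linear heuristic for which width one suffices.

These dual variables depend on the whole input. The heuristic in their experiments sees only the labels assigned so far, and it recovers the solver's accuracy when the beam is widened. This suggests a question: *how much beam width does it take to make up for not knowing the dual variables?*

We answer it for a simple random ILP with zero duality gap. Our lower bounds hold for any amount of training. They also let the heuristic use every cost the search has already computed. With one constraint on $N$ variables, the required widths are as follows.

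| Heuristic | Bounded expected excess cost | Solver's output with probability $1/2$ |
|---|---|---|
| True dual variable | $1$ | $1$ |
| Best causal | $\Theta(\sqrt{\ln N})$ | $\Theta(\sqrt N)$ |
| Best causal, convex in the label count | $e^{\Omega(\sqrt N)}$ | $e^{\Theta(\sqrt N)}$ |

At width one, our task is the multisecretary problem, whose regret is known to be $\Theta(\ln N)$ (Lueker, 1998; Bray, 2024). Our contributions concern larger widths. We give (a) matching bounds on the trade-off between width and loss for any number $m$ of interleaved constraints and $b\le N^{m/5}$, and (b) a deterministic collapse theorem for convex heuristics, which explains the last row of the table.

## 2. Notation and Preliminaries

Throughout, $N\ge4$ is even. The symbols $C$ and $\kappa$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

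### 2.1 The Black-box Problem

There are $K=mN$ binary variables $y_t^j$, indexed by a round $t\le N$ and a group $j\le m$. Label 0 is free. Label 1 costs $c_t^j$, and these costs are independent and uniform on $[0,1]$. For a partial assignment $v$, let $g(v)$ be its cost and $|v|_j$ its *count*, the number of ones in group $j$. We drop $j$ when $m=1$. A full assignment is *valid* if every count equals $N/2$.

The solver returns the cheapest valid assignment $y^*$, which selects the cheaper half of each group. Any $u_j^*$ strictly between the two middle costs of group $j$ is dual optimal. Greedy search with $h^*(v)=-\sum_j u_j^*|v|_j$ returns $y^*$, so the duality gap is zero.

We measure an output by the loss
$$\ell(y)=g(y)-g(y^*)+\sum_j\big||y|_j-N/2\big|.$$
For valid outputs this is the excess cost. The last term lets our lower bounds cover invalid outputs too.

### 2.2 Search with Causal Heuristics

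Variables are assigned one at a time, round by round. The beam $B_k$ consists of the $b$ successors of $B_{k-1}$ with smallest priority $g+h$, or all of them if there are fewer. The output is the top node of $B_K$.

A heuristic is **causal** if its value at level $k$ depends only on the node, the first $k$ costs, and a seed independent of the instance. Ties are broken with the same information. The seed may contain any training set.

Any function of the assigned labels is causal, including the label-pair and label-triple features of Pan and Srikumar. So is their rule for ignoring $g$ when the heuristic gap is large.

## 3. Bounding What Any Causal Heuristic Can Do

With $s$ rounds left, each count of the optimal prefix is still uncertain by about $\sqrt s$. A beam can cover this $m$-dimensional uncertainty only to a resolution of $\sqrt s\,b^{-1/m}$. The resulting error is paid for again at every scale of $s$.

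**Theorem 1 (Lower bound).** *Let $\beta=b^{1/m}$. For every causal heuristic, the output $y$ of width-$b$ search satisfies*
$$\mathbb E\,\ell(y)\ge \frac{\kappa m}{\beta^2}\Big(\ln\frac N{\beta^2}-C\Big),\qquad \Pr[y=y^*]\le\sqrt b\,(C/N)^{m/4}.$$

All proofs are in the supplementary material.

The learning algorithm of Pan and Srikumar updates whenever search misses $y^*$. With causal features, it therefore updates on each fresh example with probability at least $1-\sqrt b\,(C/N)^{m/4}$. Hence, for such features, the margin assumption of their mistake bound cannot be replaced by zero duality gap.

## 4. Spending the Beam on Guesses

We now match Theorem 1, starting with one group.

Call $\sigma_t=\mathbf 1[c_t\le1/2]$ the *default* label, and call a departure from it a *flip*. Put $a_t=|c_t-1/2|$. The $\sigma_t$ are fair bits, the $a_t$ are uniform on $[0,1/2]$, and all are independent. A valid output needs a net number of upward flips equal to
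$$W=N/2-\textstyle\sum_t\sigma_t .$$
Each beam node will act on its own guess of $W$.

**Blocks.** Let $s_0=N$ and $s_i=\lfloor s_{i-1}/2\rfloor$, ending at $s_L=0$. Block $i$ consists of the next $n_i=s_{i-1}-s_i$ variables.

**Guesses.** Let $\mu_i$ be the floor of the expectation of $W$ given the defaults before block $i$. With $q=\lceil b/2\rceil$, the guesses for block $i$ are
$$G_i=\Big\{\mu_i\pm\Big\lceil\sqrt{n_i}\,\frac{k}{q-k}\Big\rceil:0\le k<q\Big\},\qquad |G_i|\le b .$$
For an integer $w$, let $Q_i(w)$ be the point of $G_i$ closest to $w$ among those between $\mu_i$ and $w$, inclusive.

Guess $w$ plans to have made $F_i(w)=w-[ws_i/N]$ net flips by the end of block $i$, where $[\cdot]$ rounds toward zero. Thus $F_0\equiv0$ and $F_L(w)=w$.

**Making flips.** The *quota rule* selects $d$ of $r$ values in $[0,1]$ online. It accepts a value if it is at most the number still needed divided by the number of values left, counting the current one. Put $r_i=\lfloor n_i/2-2\sqrt{n_i\ln n_i}\rfloor$.

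> **Algorithm 1.** For $i=1,\dots,L$, do the following in parallel for each $w\in G_i$.
> 1. Copy the node that finished block $i-1$ with guess $w'=Q_{i-1}(w)$. If $i=1$, start from the root.
> 2. Set $d=F_i(w)-F_{i-1}(w')$. A variable is *eligible* if flipping it moves the count in the direction of $d$.
> 3. If $1\le|d|\le r_i$, run the quota rule for $|d|$ out of $r_i$ on the values $2a_t$ of the eligible variables, and flip those accepted. Stop after $r_i$ eligible variables or at the end of the block.
> 4. Give every other variable of the block its default label.

For $m$ groups, we run the algorithm with width $\lfloor b^{1/m}\rfloor$ in each group and keep all combinations.

**Theorem 2 (Upper bound).** *For all $m,N,b$, some causal heuristic always returns a valid output and has*
$$\mathbb E\,\ell(y)\le Cm\big(b^{-2/m}\ln N+N^{-1/2}\ln^2N\big).$$
*For $m=1$ and $b\ge10\sqrt N+1$, some causal heuristic returns $y^*$ with probability at least $1/2$.*

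For large $N$ and $b\le N^{m/5}$, the optimal loss is therefore $\Theta(m\,b^{-2/m}\ln N)$, with constants independent of $m$. For fixed $m$, the width needed for bounded loss is $\Theta((\ln N)^{m/2})$.

## 5. Searching with Convex Heuristics

Let $m=1$. A heuristic is **convex** if at each level $t$ it has the form $h(v)=\psi_t(|v|)$ for a convex function $\psi_t$. The function may depend on the costs. This class contains the Lagrangian heuristic $-u_t|v|$ for any estimate $u_t$ of the dual variable, even one revised at every step. It also contains the expected cost of the best completion.

Such heuristics fill the beam with nodes whose counts are nearly equal. The next theorem needs neither randomness nor causality.

**Theorem 3 (Beam collapse).** *Let $m=1$. Suppose the costs lie in $[0,1]$, have distinct subset sums, and differ pairwise by at least $\eta>0$. Under any convex heuristic, the counts of any two nodes in the same beam differ by at most $C\ln(bN/\eta)$.*

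The reason is that keeping two nodes with distant counts forces the search to keep exponentially many hybrids of them.

**Theorem 4 (Convex heuristics).** *Let $m=1$.*

*(a) Every convex causal heuristic satisfies*
$$\mathbb E\,\ell(y)\ge\frac18\ln\frac{N}{\ln^2(bN)}-C,\qquad \Pr[y=y^*]\le\frac{C\sqrt{\ln(bN)}}{N^{1/4}}.$$

*(b) At every width, including $b=1$, some convex causal heuristic has $\mathbb E\,\ell(y)\le\frac18\ln(N+1)$.*

*(c) For $b\ge2$, some convex heuristic that ignores the input returns $y^*$ with probability at least $1-\sqrt N/\ln b$.*

Thus the optimal loss in this class is $(\frac18+o(1))\ln N$ whenever $\ln b\le N^{o(1)}$.

## 6. Discussion and Related Work

The closest quantitative results concern online allocation with a single solution. Lueker (1998) proved $\Theta(\ln N)$ regret for random knapsack problems. Bray (2024) treated the uniform multisecretary problem and online linear programs with several resources. Arlotto and Gurvich (2019) showed that the regret is bounded when costs have finite support. Lemma 3 below, and hence Theorem 4(b) at width one, is Bray's calculation.

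Keeping and copying several partial solutions was studied in the worst case by Halldórsson et al. (2002) and in the branching-tree model of Alekhnovich et al. (2011). Theorems 1 and 2 give an average-case trade-off for this kind of search. Reserving beam slots for different amounts of progress on a constraint is familiar from grid beam search (Hokamp and Liu, 2017). Theorem 3 shows that a convex penalty cannot reproduce that effect.

Daumé and Marcu (2005) and Xu et al. (2009) analyze the learning of search heuristics under margin assumptions. Le et al. (2026) bound the number of samples needed to learn Lagrange multipliers. Our bounds concern the error that remains after unlimited training.

Several proof ideas have precedents. Counting solutions of small reduced cost, as in Theorem 4(c), is used for branch-and-bound by Dey et al. (2021). The multipliers in Theorem 4(a) follow the idea of information-relaxation duality (Brown et al., 2010). The grid $G_i$ is a standard companding quantizer.

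The results have limits. The task is solved by sorting, so the bounds concern causal search and not computational hardness. The exponent $2/m$ uses the interleaved order. We do not determine the optimal loss for all $b>N^{m/5}$. For input-independent heuristics that are not convex, we prove only the lower bounds of Theorem 1.

## 7. Conclusions

We asked how much width substitutes for the dual variables of a zero-gap program. On the random programs studied here, the best causal heuristic reduces the loss of greedy search by a factor of order $b^{2/m}$, for $b\le N^{m/5}$. With one constraint, ranking by a causal estimate of the dual variable needs width $e^{\Omega(\sqrt N)}$ for bounded loss. Assigning beam slots to different guesses achieves it with width $O(\sqrt{\ln N})$.

---

# Supplementary Material

## A. Basic Facts

To *repair* an assignment, scan each group in order. Once one label has been used $N/2$ times, give the other label to the rest of the group.

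**Lemma 1.** *The repair $\tilde y$ of $y$ is valid, and $0\le\ell(\tilde y)\le\ell(y)$. After round $t$, each count of $\tilde y$ is the corresponding count of $y$ clipped to $[t-N/2,\,N/2]$.*

*Proof.* If a group uses some label $N/2+e$ times, repair changes exactly the last $e$ of these occurrences. Each change costs at most 1 and removes one unit of violation. The description of the counts follows. ∎

**Lemma 2.** *Let $S_0$ consist of the root. Let $S_k$ be a nonempty set of at most $b$ successors of $S_{k-1}$, determined by the first $k$ costs. Then some causal heuristic always returns a valid output of loss at most $\min_{y\in S_K}\ell(y)$.*

*Proof.* Repair acts consistently on prefixes, so we may assume that $S_K$ contains only valid assignments. For $k<K$, put $h(v)=-g(v)+\mathbf 1[v\notin S_k]$. Then $S_k\subseteq B_k$ by induction. At level $K$, let $h$ be $K+1$ times the violation. The output is the cheapest valid candidate. ∎

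**Lemma 3 (after Bray, 2024).** *Let $0\le d\le r$, $r\ge1$ and $p=d/r$. On independent uniform values, the quota rule accepts exactly $d$ of them, with expected sum at most*
$$V(d,r)+\tfrac12p(1-p)\ln(r+1),\qquad V(d,r)=\frac{d(d+1)}{2(r+1)}.$$
*Here $V(d,r)$ is the expected sum of the $d$ smallest values.*

*Proof.* The rule accepts nothing at ratio 0 and everything at ratio 1, so it meets the quota. The $k$th order statistic has mean $k/(r+1)$, which gives $V$. Direct calculation gives
$$\tfrac12p^2+pV(d-1,r-1)+(1-p)V(d,r-1)-V(d,r)=\frac{p(1-p)}{2(r+1)}.$$
The successive ratios form a martingale, and $p(1-p)$ is concave. Summing over the steps proves the bound. ∎

For one group, define the *flip cost* $\rho(v)=\sum_{t:v_t\ne\sigma_t}a_t$. A node at level $k$ satisfies
$$g(v)-|v|/2=\rho(v)+\textstyle\sum_{t\le k}(c_t-1/2)\sigma_t. \tag{1}$$
Consequently,
$$\ell(y)\le\rho(y)-\rho(y^*)+2\big||y|-N/2\big|, \tag{2}$$
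with equality for valid $y$. Taking expectations in (1) gives
$$\mathbb E\rho(y^*)=V(N/2,N)-\frac N4+\frac N8=\frac{N}{8(N+1)}. \tag{3}$$

## B. Proof of Theorem 1

**Lemma 4.** *Consider one group and $1\le s\le N/4$. Let $X$ be the count of $y^*$ after round $N-s$. Let $X'$ be the same quantity after the last $s$ costs are resampled. Then $\Pr[X=X']\le C/\sqrt s$.*

*Proof.* We may assume $s\ge8$. Let $\alpha_1<\dots<\alpha_{N-s}$ be the early costs and $\gamma_1<\dots<\gamma_s$ the resampled costs. Condition on the early costs, and fix $x$ such that $k=N/2-x\in[s/4,3s/4]$.

If $X'=x$, then $\gamma_k<\alpha_{x+1}$ and $\alpha_x<\gamma_{k+1}$. So either exactly $k$ resampled costs lie below $\alpha_x$, or $\gamma_k\in(\alpha_x,\alpha_{x+1})$. By Stirling's formula, for all $z\in[0,1]$,
$$\binom skz^k(1-z)^{s-k}\le \frac C{\sqrt s},\qquad s\binom{s-1}{k-1}z^{k-1}(1-z)^{s-k}\le C\sqrt s .$$
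The second expression is the density of $\gamma_k$. The conditional probability of $X'=x$ is thus at most $C/\sqrt s+C\sqrt s\,(\alpha_{x+1}-\alpha_x)$.

The variable $N/2-X$ is hypergeometric, with mean $s/2$ and variance at most $s/4$. It leaves $[s/4,3s/4]$ with probability at most $4/s$. Since $X$ and $X'$ are conditionally independent,
$$\Pr[X=X']\le C/\sqrt s+C\sqrt s\;\mathbb E[\alpha_{X+1}-\alpha_X].$$

Sort all $N$ original costs. Then $\alpha_X$ is the last early cost in the lower half, and $\alpha_{X+1}$ is the first early cost in the upper half. Their ranks differ by one plus the lengths of two runs of late costs. Each run has length at least $i$ with probability at most $4^{-i}$, so the expected rank difference is below 2. Ranks are independent of the sorted values, whose spacings have mean $1/(N+1)$. Hence $\mathbb E[\alpha_{X+1}-\alpha_X]\le2/N$, which proves the lemma. ∎

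*Proof of Theorem 1.* Fix the seed. Call the costs of the first $N-s$ rounds the *past*. Let $\mathbf X$ be the vector of counts of $y^*$ after those rounds, and let $\pi$ be its law given the past. The groups are independent, so Lemma 4 gives
$$\mathbb E\,\pi(\mathbf X)=\mathbb E\textstyle\sum_x\pi(x)^2\le(C/\sqrt s)^m .$$

**Exact recovery.** For any set $A$ determined by the past, Cauchy–Schwarz gives
$$\Pr[\mathbf X\in A]\le\sqrt{\mathbb E|A|\,(C/\sqrt s)^m}. \tag{4}$$
Take $s=\lfloor N/4\rfloor$, and let $A$ be the set of count vectors in the beam. This proves the second claim.

**Loss.** By Lemma 1, we may replace the output by its repair $y$. Let $Z_j(s)$ be the count of $y$ minus the count of $y^*$ in group $j$ after round $N-s$. Given the past, the count vector of $y$ takes at most $b$ values. Writing $H$ for entropy, Jensen's inequality and subadditivity give
$$m\ln(\sqrt s/C)\le H(\mathbf X\mid\text{past})\le\ln b+\textstyle\sum_jH(Z_j(s)).$$
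An integer variable $Z$ has $H(Z)\le1+\ln(3\nu)$, where $\nu=1+\mathbb E|Z|$. This follows by comparison with the law proportional to $e^{-|z|/\nu}$. By concavity of the logarithm, there is a fixed $\kappa_1\in(0,1]$ with
$$\frac1m\sum_j\mathbb E|Z_j(s)|\ge\frac{\kappa_1\sqrt s}{\beta}-1. \tag{5}$$

Let $\tau_j$ be the $(N/2)$th smallest cost in group $j$. Since $y$ and $y^*$ are both valid,
$$\ell(y)=\sum_{j,t}|c_t^j-\tau_j|\,\mathbf 1[y_t^j\ne y_t^{*j}],$$
and they disagree on at least $|Z_j(s)|$ of the last $s$ variables of group $j$.

Few of these disagreements can be cheap. Given $\tau_j$, there are $N/2-1$ uniform costs below it and $N/2$ above it. The beta law of $\tau_j$ gives
$$\mathbb E\frac{N/2-1}{\tau_j}=\mathbb E\frac{N/2}{1-\tau_j}=N .$$
So the expected number of costs within $\delta$ of $\tau_j$ is at most $1+2N\delta$. By exchangeability, the expected number among the last $s$ is at most $1+2s\delta$.

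Use the scales $s=4^i$ with $8\beta/\kappa_1\le2^i\le\sqrt N/2$, and put $\delta_i=\kappa_1/(4\beta2^i)$. Every $x\ge0$ satisfies $\sum_i\delta_i\mathbf 1[x>\delta_i]\le2x$. With (5), this gives
$$2\,\mathbb E\ell(y)\ge m\sum_i\delta_i\Big(\frac{\kappa_12^i}{\beta}-2-2\cdot4^i\delta_i\Big)\ge m\sum_i\frac{\kappa_1^2}{16\beta^2}.$$
There are at least $\frac12\log_2(N/\beta^2)-C$ such scales. ∎

## C. Proof of Theorem 2

Consider one group. The block sizes satisfy
$$s_i\le n_i,\qquad s_{i-1}\le2n_i,\qquad n_{i-1}\le3n_i,\qquad n_k\le2^{1+i-k}n_i\quad(k\ge i).$$
Thus $L\le C\ln N$, and a sum of a fixed nonzero power of the $n_i$ is within a constant of its largest term.

We follow a single node of Algorithm 1. Put $w_{L+1}=W$ and $w_i=Q_i(w_{i+1})$. The final node with guess $w_L$ descends from the guesses $w_1,\dots,w_L$. Its quota in block $i$ is $d_i=F_i(w_i)-F_{i-1}(w_{i-1})$, with $F_0\equiv0$. These quantities depend only on the defaults, so they are independent of the $a_t$.

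**Lemma 5.** *We have*
$$\|w_i-W\|_4\le \frac{C\sqrt{n_i}}b,\qquad \|d_i\|_4\le C\Big(\frac{n_i}{\sqrt N}+\frac{\sqrt{n_i}}b\Big),$$
$$\mathbb E\sum_i\frac{d_i^2}{2n_i}\le\frac18+C\Big(\frac{\ln N}{b^2}+\frac1{\sqrt N}\Big).$$

*Proof.* For an integer $w$, let $z=|w-\mu_i|/\sqrt{n_i}$ and $u=z/(1+z)$. The convex function $f(u)=u/(1-u)$ has $f(u)=z$ and $f'(u)=(1+z)^2$. The grid point on the side of $w$ with index $k=\lfloor qu\rfloor$ lies between $\mu_i$ and $w$, because $|w-\mu_i|$ is an integer. Hence
$$|w-Q_i(w)|\le\sqrt{n_i}\,\big(f(u)-f(k/q)\big)\le\sqrt{n_i}\,(1+z)^2/q. \tag{6}$$

Binomial moment bounds give $\|W-\mu_k\|_8\le C\sqrt{n_k}$. The guess $w_{i+1}$ lies in the convex hull of $W,\mu_{i+1},\dots,\mu_L$. Therefore
$$\|w_{i+1}-\mu_i\|_8\le\textstyle\sum_{k\ge i}\|W-\mu_k\|_8\le C\sqrt{n_i}.$$
By (6), $\|w_{i+1}-w_i\|_4\le C\sqrt{n_i}/b$. Summing proves the first bound. In particular, $\|w_i\|_4\le C\sqrt N$.

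Put $\varepsilon_i=F_i(w_i)-W(1-s_i/N)$, with $\varepsilon_0=0$. Rounding toward zero changes $w_is_i/N$ by at most $\min(1,|w_i|s_i/N)$. So
$$\|\varepsilon_i\|_4\le C\big(\sqrt{n_i}/b+\min(1,n_i/\sqrt N)\big).$$
The identity $d_i=Wn_i/N+\varepsilon_i-\varepsilon_{i-1}$ now proves the second bound. It also gives
$$\sum_i\frac{d_i^2}{2n_i}=\frac{W^2}{2N}+\frac{W\varepsilon_L}N+\sum_i\frac{(\varepsilon_i-\varepsilon_{i-1})^2}{2n_i}.$$
The first term has mean $1/8$, and the second has mean at most $C/\sqrt N$. The third has mean at most $C\sum_i\big(b^{-2}+\min(1/n_i,n_i/N)\big)$. This proves the last bound. ∎

*Proof of Theorem 2.* Call block $i$ *good* if $r_i\ge n_i/4$, $|d_i|\le r_i$, and both default labels occur at least $r_i$ times in it. This event depends only on the defaults.

In a good block, our node makes exactly $d_i$ net flips. By Lemma 3, their expected flip cost given the defaults is at most
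$$\frac{d_i^2}{4r_i}+\frac{|d_i|\,(1+\ln(r_i+1))}{4r_i}\le\frac{d_i^2}{2n_i}+C\ln N\Big(\frac{d_i^2}{n_i^{3/2}}+\frac{|d_i|}{n_i}\Big).$$

In a bad block, each planned flip is either made or missed. The block thus adds at most $2|d_i|$ to the right side of (2). We claim that
$$\mathbb E\big[|d_i|\,\mathbf 1_{\rm bad}\big]\le C\|d_i\|_4^2\,n_i^{-3/2}.$$
There are three ways to be bad. We use $|d_i|\le d_i^2$, which holds for integers.

- If $r_i<n_i/4$, then $n_i$ is bounded and the claim is immediate.
- Otherwise, the event $|d_i|>r_i$ contributes at most $\mathbb Ed_i^4/r_i^3$. This is at most $C\|d_i\|_4^2/n_i^2$, since $\|d_i\|_4^2\le Cn_i$.
- A shortage of one default label has probability at most $2n_i^{-8}$ by Hoeffding's inequality. By Cauchy–Schwarz, it contributes at most $C\|d_i\|_4^2/n_i^4$.

The quotas sum to $w_L$. Apart from missed flips, the violation is therefore at most $|w_L-W|$. This integer has mean at most $\mathbb E(w_L-W)^2\le C/b^2$, as $n_L=1$.

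It remains to sum the error terms. Lemma 5 gives
$$\sum_i\|d_i\|_4^2\,n_i^{-3/2}\le C(N^{-1/2}+b^{-2}).$$
Integrality gives $\mathbb E|d_i|\le\min(\|d_i\|_4,\|d_i\|_4^4)$, so
$$\sum_i\frac{\mathbb E|d_i|}{n_i}\le C\sum_i\Big(\frac1{\sqrt N}+\min\Big(\frac1{b\sqrt{n_i}},\frac{n_i}{b^4}\Big)\Big)\le C\Big(\frac{\ln N}{\sqrt N}+\frac1{b^2}\Big).$$
In (2), the $1/8$ from Lemma 5 cancels against (3) up to $O(1/N)$. Our node therefore has expected loss at most $C(b^{-2}\ln N+N^{-1/2}\ln^2N)$.

For $m$ groups, the losses add and $\lfloor b^{1/m}\rfloor\ge b^{1/m}/2$. Lemma 2 then proves the first claim.

For the second claim, let $S_k$ contain the prefixes $(\mathbf 1[c_t\le\theta])_{t\le k}$ for all $\theta$ with $|\theta-1/2|\le N^{-1/2}$. The expected number of costs in this window is $2\sqrt N$. So with probability at least $4/5$, every $S_k$ has size at most $10\sqrt N+1$. By Hoeffding's inequality, $y^*\in S_N$ with probability at least $1-2e^{-2}$. When both events hold, the heuristic in the proof of Lemma 2 returns $y^*$. Finally, $1/5+2e^{-2}<1/2$. ∎

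## D. Proof of Theorem 3

Identify a node at a given level with its set of ones. For a set $T$, let $T^{(j)}$ denote its $j$ cheapest elements.

**Lemma 6.** *At each level $t$ there are disjoint sets $A,T$ such that the counts in $B_t$ are exactly $|A|,\dots,|A|+|T|$. The cheapest node of $B_t$ with count $|A|+j$ is $A\cup T^{(j)}$.*

*Proof.* The claim holds at the root. Suppose it holds at level $t$, and let $U=T\cup\{t+1\}$. The cheapest successor with count $|A|+j$ is $A\cup U^{(j)}$. If any successor with this count is kept, then this one is kept. Its priority is strictly convex in $j$, because the costs are distinct and $\psi_{t+1}$ is convex. The kept values of $j$ therefore form an interval $[j_1,j_2]$. The new sets are $A\cup U^{(j_1)}$ and $U^{(j_2)}\setminus U^{(j_1)}$. ∎

For numbers $x_1,\dots,x_D$, let $\bar x_r$ be the mean of the first $r$. For $z\in\{0,1\}^D$, put
$$\Sigma_r=\sum_{k\le r}z_k(\bar x_r-x_k).$$
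Call $z$ *safe* if, for every $r$, either $\Sigma_r>0$ or $z_1=\dots=z_r$.

**Lemma 7.** *Let $D\le N$, and let $x_1,\dots,x_D\in[0,1]$ differ pairwise by at least $\eta$, where $0<\eta\le1$. If there are at most $b$ safe strings, then $D\le C\ln(bN/\eta)$.*

*Proof.* Assume $D\ge4$. We construct a random safe string and bound its entropy.

Let $r_0=2\lceil D/4\rceil$, and let $z_1,\dots,z_{r_0}$ select the cheaper half of $x_1,\dots,x_{r_0}$. Every selected value is below every unselected one. So the safety condition holds up to $r_0$, and $\Sigma_{r_0}\ge\eta/2$.

For $r_0\le r<D$, let $k=z_1+\dots+z_r$ and $\Delta=x_{r+1}-\bar x_r$. Then
$$\Sigma_{r+1}-\Sigma_r=\begin{cases}k\Delta/(r+1)&\text{if }z_{r+1}=0,\\-(r-k)\Delta/(r+1)&\text{if }z_{r+1}=1.\end{cases}$$
Both $k$ and $r-k$ are at least $r_0/2\ge(r+1)/4$. Hence one choice, called *up*, increases $\Sigma$ by at least $|\Delta|/4$. The other choice, called *down*, decreases it by at most $|\Delta|$. Put $u=|\Delta|/\Sigma_r$.

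- If $u>1/2$, the step is *forced* and we go up. Then $\ln\Sigma$ grows by at least $\ln(9/8)$.
- If $u\le1/2$, the step is *free* and we go down with probability $1/20$. Then $\Sigma$ stays positive. The expected change of $\ln\Sigma$ is at least $\frac{19}{20}\cdot\frac u5-\frac1{20}\cdot2u\ge0$.

The string is always safe. Since $\Sigma_D\le N$, the expected number of forced steps is at most $\ln(2N/\eta)/\ln(9/8)$.

By the chain rule, the entropy of $z$ equals the expected number of free steps times the entropy of a $1/20$-biased bit. It is also at most $\ln b$. Adding the two kinds of steps gives $D/2-2\le D-r_0\le C\ln(bN/\eta)$. ∎

*Proof of Theorem 3.* Fix a level $t$, and take $A,T$ from Lemma 6. Let $x_1,\dots,x_D$ be the costs of the elements of $T$ in search order. For a string $z$, its *hybrid* is $A$ together with the elements of $T$ that $z$ selects. By Lemma 7, it suffices to show that every safe hybrid lies in $B_t$.

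We show by induction on the level that each prefix $v$ of a safe hybrid is kept. Suppose $r$ elements of $T$ have been assigned. Let $v^-$ and $v^+$ be the prefixes of $A$ and $A\cup T$ at this level. Both are in the beam, since they have descendants in $B_t$.

If $v$ is one of them, we are done. Otherwise $\Sigma_r>0$. With $\alpha=(z_1+\dots+z_r)/r$,
$$|v|=(1-\alpha)|v^-|+\alpha|v^+|,\qquad g(v)=(1-\alpha)g(v^-)+\alpha g(v^+)-\Sigma_r .$$
By convexity of the heuristic, $v$ has strictly smaller priority than at least one of $v^-$ and $v^+$. Its parent was kept, so $v$ is kept as well. ∎

## E. Proof of Theorem 4

**Part (a), exact recovery.** Fix the seed. The subset sums are almost surely distinct, and the smallest gap $\eta$ between costs satisfies $\Pr[\eta\le x]\le N^2x$. By Theorem 3, the spread of the counts at every level is at most a random variable $D$ with
$$\|D\|_2\le C\ln(bN).$$
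The beam holds at most $D+1$ distinct counts. Applying (4) with $s=\lfloor N/4\rfloor$ proves the bound on $\Pr[y=y^*]$.

**Part (a), loss.** Let $y$ be the repaired output. Put $f_t=y_t-\sigma_t$, so that $\sum_tf_t=W$. Let $n=\lceil\ln^2(bN)\rceil$ and $J=\lfloor\sqrt{N/n}\rfloor$. The claim is trivial if $J=0$.

We use new blocks, numbered from the end. For $1\le j\le J$, let $s_j=j^2n$, with $s_0=0$. Let $I_j=(N-s_j,\,N-s_{j-1}]$, which has size $n_j=(2j-1)n$. Define
$$\xi_j=\frac{n_j}2-\sum_{t\in I_j}\sigma_t,\qquad\lambda_i=\sum_{j=i}^J\frac{\xi_j}{s_j}.$$
The $\xi_j$ are independent and centered, and $\mathbb E\xi_j^2=\mathbb E[\xi_jW]=n_j/4$.

For $t\in I_i$, checking the cases of $f_t$ gives
$$a_t|f_t|\ge\lambda_if_t-(|\lambda_i|-a_t)^+\,\mathbf 1[(1-2\sigma_t)\lambda_i>0].$$
Given the defaults, $(|\lambda_i|-a_t)^+$ has mean at most $\lambda_i^2$. At most $n_i/2+|\xi_i|$ of the indicators in $I_i$ are nonzero. With $P_j=\sum_{t\le N-s_j}f_t$, summing over $t$ gives
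$$\mathbb E\rho(y)\ge\sum_j\frac{\mathbb E[\xi_j(W-P_j)]}{s_j}-\sum_i\frac{n_i}2\mathbb E\lambda_i^2-\sum_i\mathbb E\big[\lambda_i^2|\xi_i|\big].$$
We bound the three sums in turn.

1. By Lemma 1, $P_j$ is within $D$ of the clipped smallest count in $B_{N-s_j}$ minus $\sum_{t\le N-s_j}\sigma_t$. By causality, that quantity is independent of $\xi_j$. So $|\mathbb E[\xi_jP_j]|\le\|\xi_j\|_2\|D\|_2\le C\sqrt{n_jn}$.
2. We have $\mathbb E\lambda_i^2=\sum_{j\ge i}n_j/(4s_j^2)$. Exchanging the order of summation shows that the second sum equals $\sum_jn_j/(8s_j)$.
3. Since $\lambda_i$ is a weighted sum of independent signs, $\|\lambda_i\|_4^2\le\sqrt3\,\mathbb E\lambda_i^2\le C/s_i$. So $\mathbb E[\lambda_i^2|\xi_i|]\le C\sqrt{n_i}/s_i$.

Therefore
$$\mathbb E\rho(y)\ge\sum_{j=1}^J\frac{2j-1}{8j^2}-C\sum_{j=1}^J\frac{\sqrt{2j-1}}{j^2}\ge\frac14\ln J-C\ge\frac18\ln\frac Nn-C.$$
Since $\ell(y)=\rho(y)-\rho(y^*)$, equation (3) completes the proof of (a).

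**Part (b).** Let $x_t$ be the count after $t$ steps of the quota rule for $N/2$ out of $N$, applied to the costs. Take $\psi_t(x)=(N+1)|x-x_t|$. By induction, the top node has count $x_t$ and costs no more than the rule's own prefix. Lemma 3 with $p=1/2$ gives the bound.

**Part (c).** Take $\psi_t(x)=-x/2$ for $t<N$, and $\psi_N(x)=(N+1)|x-N/2|$. By (1), nodes before the last level are ranked by $\rho$.

Let $M$ be the number of full assignments with $\rho(y)\le\rho(y^*)$. Each node ranked at least as well as the prefix of $y^*$ extends by default labels to a distinct such assignment. So if $M\le b$, every prefix of $y^*$ survives, and $y^*$ is ranked first at the last level.

For any $\lambda>0$,
$$M\le e^{\lambda\rho(y^*)}\prod_t\big(1+e^{-\lambda a_t}\big).$$
Using (3) and $\mathbb Ee^{-\lambda a_t}\le2/\lambda$, we get $\mathbb E\ln M\le\lambda/8+2N/\lambda$. At $\lambda=4\sqrt N$ this equals $\sqrt N$. Markov's inequality gives $\Pr[M>b]\le\sqrt N/\ln b$. ∎
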